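# Local Correction of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two-layer ReLU networks can be corrected locally. Suppose that a black box agrees with a network on most Gaussian inputs and answers arbitrarily on the rest. We compute the value of the network at any given input, even one chosen by an attacker, using a number of queries that does not depend on the input dimension.

For $k$ neurons with bounded biases and pairwise angles at least $c$, our algorithm makes $\tilde O(k/c)$ queries, runs in polynomial time, and tolerates corruption of an $\Omega(c)$ fraction of the inputs at every width. This corruption rate is optimal up to a constant. For constant $c$, the number of queries is optimal up to logarithmic factors. A second algorithm needs no separation and approximately corrects every bias-free network.

Consequently, backdoors can be removed one prediction at a time, without being detected, when the true labels follow such a network. Guarantees of this kind were previously known for linear functions and low-degree polynomials.

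## 1 Introduction

A model trained by an untrusted party may be accurate on almost all inputs and still give the answers that party wants on a few. Such backdoors can be cryptographically undetectable [14], so a defense cannot rely on finding them.

Goldwasser, Shafer, Vafa and Vaikuntanathan [15] asked whether backdoors can instead be removed by *random self-reducibility*. To predict at a suspicious input $x^*$, the defender queries the model at correlated random inputs, where it is probably honest, and combines the answers. They call this *local mitigation*. Its appeal is that it can cost much less than learning a new model. The untrusted model may be arbitrary, but the true labels must have structure that allows extrapolation to $x^*$.

They construct local mitigators for labels close to a linear function or a low-degree polynomial. This leaves open the case of neural networks, even with one hidden layer. Polynomial approximation does not help, because their extrapolation amplifies error by a factor exponential in the degree. There is also a basic obstacle to extrapolating along a line: a ReLU network may bend between the honest region and $x^*$, where nothing can be trusted.

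We resolve the question for two-layer ReLU networks under Gaussian inputs. Each bend lies on a hyperplane, and that hyperplane also passes through the honest region. We show how to measure its effect on $x^*$ there, without learning its $d$ coordinates.

### 1.1 Our contributions

**Exact local correction.** For a linear function, correction takes two queries. We have $f(x^*)=(f(x+tx^*)-f(x))/t$, and both query points are nearly Gaussian when $x$ is Gaussian and $t$ is small. We prove that a polylogarithmic number of queries per neuron does the same for a network.

**Theorem 1 (informal).** *Let $f$ be a two-layer ReLU network with $k$ well-separated neurons and bounded biases. Given any function that agrees with $f$ outside a small constant fraction of Gaussian inputs, and any input $x^*$, we compute $f(x^*)$ exactly with high probability from $\tilde O(k)$ queries.*

The weights may have any signs and magnitudes, and $k$ may far exceed the dimension. The algorithm also tolerates small additive noise on the uncorrupted answers.

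The main difficulty is that the corruption rate does not shrink with $k$. With a constant budget, an attacker can overwrite a neighborhood of every bend of $f$ and simulate many neurons that do not exist. We therefore work at a sequence of scales. At each one, an overlap bound for slabs limits how many neurons can be hidden or forged.

The same argument reconstructs the entire network from $\tilde O(dk)$ queries to the corrupted model.

**Correction without separation.** For every bias-free network of total weight $W$, we give a nonadaptive algorithm with $O(N)$ queries that tolerates corruption rate $\Omega(1/N)$ and has error $O(kW\|x^*\|/N)$.

**Lower bounds.** Exact correction needs $\Omega(k)$ queries. The tolerable corruption rate is at most proportional to the separation. No constant rate can be tolerated with unbounded biases or with a second hidden layer.

**Conclusion.** Two-layer networks have the local redundancy that random self-reduction requires. We leave three questions open. Can the Gaussian be replaced by an arbitrary log-concave distribution? Can $\tilde O(k/c)$ queries be improved to $\tilde O(k+1/c)$? Finally, our bound on noise amplification is quasi-polynomial at the optimal corruption rate and polynomial at rate $\Theta(c/k^{0.01})$. Is it polynomial at the optimal rate?

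## 2 Problem statement: correcting a two-layer ReLU network

Write $\bar x=(x,1)$. Since $\mathrm{ReLU}(y)=(y+|y|)/2$, every two-layer ReLU network on $\mathbb R^d$ has the form
$$f(x)=\langle u,\bar x\rangle+\sum_{v\in V}s_v|\langle v,\bar x\rangle| .$$
A *neuron* is a nonzero vector $v=(a,b)\in\mathbb R^d\times\mathbb R$ together with a sign $s_v\in\{\pm1\}$. The vectors $v$ and $-v$ are two orientations of the same neuron. We write $\angle(v,v')$ for the angle between the lines they span, which satisfies the triangle inequality. We set $\mathrm{dist}(v,v')=\min\|v\pm v'\|$ if $s_v=s_{v'}$, and $\mathrm{dist}(v,v')=\infty$ otherwise.

The class $\mathcal N_d(k,c,B)$ consists of the networks satisfying three conditions:

1. There are at most $k$ neurons.
2. Distinct neurons make an angle of at least $c$.
3. Every neuron $(a,b)$ has $|b|\le B\|a\|$.

Throughout, $k\ge2$, $0<c\le1$ and $B\ge1$. Constants, including those written $C$, depend only on $B$.

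A measurable function $g$ is *$(\varepsilon,\delta)$-close* to $f$ if $\Pr[|g(x)-f(x)|>\delta]\le\varepsilon$. Here $x\sim N(0,I_d)$ unless we name another distribution. The algorithm knows the parameters, may query $g$ anywhere, and computes with real numbers. The attacker chooses $g$ and $x^*$ knowing $f$ and the algorithm, but not its random choices.

**Theorem 1.** *Let $2\le\Lambda\le k$, $\delta\ge0$ and $0<\zeta<1/2$. Suppose that $g$ is $(c/(C\Lambda),\delta)$-close to some $f\in\mathcal N_d(k,c,B)$. For every $x^*\in\mathbb R^d$, the median $y$ of $O(\log(1/\zeta))$ runs of Algorithm 1 satisfies*
$$|y-f(x^*)|\le (k/c)^{C\log k/\log\Lambda}\,(1+\|x^*\|)\,\delta$$
*with probability at least $1-\zeta$. Each run makes $O((k/c)\log^5(k/c))$ queries and takes $\tilde O(dk/c+k^2/c^2)$ operations.*

Taking $\delta=0$ and $\Lambda=2$ gives exact correction at rate $\Omega(c)$. In particular, two different functions in the class disagree on an $\Omega(c)$ fraction of the inputs, whatever their width and dimension.

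To apply the theorem to backdoors, suppose that the population labels are within $\delta/2$ of $f$ except with probability $\varepsilon/2$. Suppose that the untrusted model $g$ predicts those labels equally well, which can be checked on a validation set. Then $g$ is $(\varepsilon,\delta)$-close to $f$. For $\varepsilon\le c/(C\Lambda)$, the corrected prediction is therefore close to $f(x^*)$, a value the attacker does not control. For $\delta=0$, the corrected predictions from any two such models are within total variation distance $\zeta$.

## 3 Algorithm

We first explain how the dimension disappears. Let $\mathbb S$ be the sphere of radius $\sqrt r$ in $\mathbb R^r$, with uniform measure $\mu$. Let $G\in\mathbb R^{d\times r}$ have independent $N(0,1/r)$ entries. For each $z\in\mathbb S$, the point $Gz$ is standard Gaussian.

Write $x^*=\|x^*\|\xi$ with $\|\xi\|=1$, and take a small $t>0$. The functions $f(Gz)$ and $f(Gz+t\xi)$ are networks in only $r$ variables. A neuron $(a,b)$ of $f$ appears in them with biases $b$ and $b+t\langle a,\xi\rangle$. These two numbers determine its preactivation at $x^*$. Accordingly, for vectors $h_0,h_1$ with last coordinates $\beta_0,\beta_1$, define
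$$\mathrm{ext}(h_0,h_1)=\beta_0+\frac{\|x^*\|}{t}(\beta_1-\beta_0).$$

The algorithm has three steps:

1. Turn corrupted values on $\mathbb S$ into corrupted gradients (Section 3.1).
2. Recover a network on $\mathbb S$ from those gradients (Section 3.2).
3. Do this for both restrictions and extrapolate to $x^*$ (Section 3.3).

> **Algorithm 1: Correction at $x^*$**
>
> 1. Take an even $r=\Theta(\log k)$ and $t=c/(C\Lambda)$. Draw $G$.
> 2. For $i=0,1$, run Algorithm 2 on $g_i(z)=g(Gz+it\xi)$ with parameters $(k,c/2,2B)$. Call the result $(\hat u_i,H_i)$.
> 3. Pair $h_0\in H_0$ with $h_1\in H_1$ if $\angle(h_0,h_1)<c/4$. Orient each pair so that $\langle h_0,h_1\rangle>0$.
> 4. Return $\mathrm{ext}(\hat u_0,\hat u_1)+\sum_{\text{pairs}}s_{h_0}|\mathrm{ext}(h_0,h_1)|$.

### 3.1 Step one: from values to gradients

In this step and the next, $f\in\mathcal N_r(k,c,B)$, and $r$ is any even number above a sufficiently large constant $r_0$.

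Call a neuron $v=(a,b)$ *central* if $|b|\le2B\|a\|$. Its slab of width $\ell$ is
$$S(v,\ell)=\{z\in\mathbb S:|\langle v,\bar z\rangle|\le\ell\|v\|\}.$$
It *separates* $z$ and $z'$ if $\langle v,\bar z\rangle$ and $\langle v,\bar z'\rangle$ have opposite signs. We ignore the null event that a random point lies on a given hyperplane.

A *probe* of length $\ell$ is a pair $(z,z')$, where $z\sim\mu$, the point $y$ is uniform on $\mathbb S\cap z^\perp$, and $z'=z\cos\ell+y\sin\ell$. Both ends have law $\mu$. The following geometric estimates are proved in Appendix A.

**Lemma 1.** *Let $v,v'$ be central neurons at angle $\theta>0$.*

*(a) For all $\ell,\ell'>0$, we have $\mu(S(v,\ell))\le C\ell$ and $\mu(S(v,\ell)\cap S(v',\ell'))\le C\ell\ell'/\theta$.*

*(b) Given $v$ and $\ell\le1$, one can sample a "straddling pair" $(z,z')$ with*
$$-\langle v,\bar z\rangle=\langle v,\bar z'\rangle\in[\ell\|v\|/2,\ \ell\|v\|].$$
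*Each end has density at most $C/\ell$ with respect to $\mu$, and $v'$ separates the pair with probability at most $C\ell/\theta$.*

*(c) For a probe of length $\ell\le1$, let $A_v$ be the event that $-\ell\|v\|\le\langle v,\bar z\rangle<0$ and $\ell\|v\|\le\langle v,\bar z'\rangle\le6\ell\|v\|$. For a constant $p>0$,*
$$\Pr[A_v]\ge p\ell,\qquad \Pr[A_v\text{ and }v'\text{ separates the probe}]\le C\ell^2/\theta .$$

The gradient and intercept of the affine piece of $f$ at $z$ form the vector
$$Df(z)=u+\sum_{v\in V}s_v\,\mathrm{sgn}\langle v,\bar z\rangle\,v .$$
Ordinary finite differences would multiply the corruption rate by $r$. Taking medians avoids this loss.

**Lemma 2.** *Let $0<\eta\le1$, and let $g$ be $(\eta,\delta)$-close to $f$ under $\mu$. We can sample a map $\Gamma:\mathbb S\to\mathbb R^{r+1}$ whose evaluation costs $O(r\log(r/\eta))$ queries. With probability at least $0.99$,*
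$$\mu\{z:\|\Gamma(z)-Df(z)\|>\delta'\}\le C\eta,\qquad\text{where }\delta'=(kr/\eta)^C\delta .$$

*Proof.* Put $\rho=\eta/(k\sqrt r)$ and split $z$ into $r/2$ planar blocks $z_i$. For $\phi\in\{-\rho,0,\rho\}^{r/2}$, let $z^\phi$ be obtained by rotating each $z_i$ through $\phi_i$. Call $z$ regular if:

- it lies outside $S(v,\rho\sqrt r)$ for all $v\in V$;
- every block has norm at least $\rho$;
- $|g(z^\phi)-f(z^\phi)|>\delta$ for at most a $1/12$ fraction of the $\phi$.

Each condition fails on a set of measure at most $C\eta$. For the first, use Lemma 1(a). For the second, each block has bounded density, giving measure $O(r\rho^2)$. For the third, use rotation invariance and Markov's inequality.

Fix a regular $z$. Since $\|z^\phi-z\|\le\rho\sqrt r$, all the points $z^\phi$ lie in the same affine piece of $f$. Let $A_i$ be the $i$-th block of its gradient. Choose the coordinates of $\phi$ other than $\phi_i$ at random, and query all three values of $\phi_i$. At these points,
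$$f(z^\phi)=\text{const}+\langle A_i,z_i\rangle\cos\phi_i+\langle A_i,z_i^\perp\rangle\sin\phi_i ,$$
where $z_i^\perp$ is $z_i$ rotated through a right angle. With probability at least $3/4$, all three answers are $\delta$-accurate. Their first and second differences then give $A_i$ up to $O(\delta/\rho^3)$.

Coordinatewise medians of $O(\log(r/\eta))$ repetitions per block give an estimate $\hat A$ of the gradient. Estimate the intercept by a median of as many values $g(z^\phi)-\langle\hat A,z^\phi\rangle$. With probability at least $1-\eta$, the total error is $O(r\delta/\rho^3)\le\delta'$.

Define $\Gamma$ by using the same random list of vectors $\phi$ for every $z$. The expected measure of its failure set is at most $C\eta$. Markov's inequality finishes the proof. ∎

### 3.2 Step two: recovering the neurons on a sphere

If exactly one neuron separates two points, the difference of the gradients at those points reveals its weights [18]. At short distances such pairs are common, but the attacker can afford to corrupt them for many neurons. At long distances corruption is expensive, but many neurons separate the same pair. We start at a short distance, subtract the neurons we find, and increase the distance as the residual becomes sparser. Each round also retests earlier findings, since some may have been forged.

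**Parameters.** We fix small constants $\alpha,\kappa>0$ and then a large constant $C_0$. The constants written $C$ in the proofs of Lemmas 3–5 do not depend on these three. Put
$$\eta=\frac{c}{C_0\Lambda},\qquad \gamma=\frac{\eta}{k\sqrt{r+1}} .$$
Each round has an error budget $m\in[1,k]$ and a length $\ell=\kappa c/m$. For large $C_0$,
$$\gamma\sqrt{r+1}\le\ell/10,\qquad\gamma\le\min\{c/200,\ 1/(8B)\}.\tag{1}$$
Assume that $g$ is $(\eta,\delta)$-close to $f$ under $\mu$ and that Lemma 2 has succeeded. Define the bad set
$$Z=\{z:\|\Gamma(z)-Df(z)\|>\delta'\}\ \cup\ \bigcup_{v\in V}S(v,\eta/k).$$
Then $\mu(Z)\le C\eta$.

**Hypotheses.** A *hypothesis* is a finite set $H$ of central neurons with pairwise angles at least $c/4$. Its residual and jump are
$$R_H(z)=\Gamma(z)-\sum_{h\in H}s_h\,\mathrm{sgn}\langle h,\bar z\rangle\,h,\qquad J_H(z,z')=\tfrac12\big(R_H(z')-R_H(z)\big).$$
We track additive noise with a *level* $E\ge\delta'$, to which we associate
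$$\tau=2kE,\qquad w=6\tau/\gamma,\qquad E^+=2w .$$
All of these are zero when $\delta=0$. At level $E$ we use the following terms.

- A neuron $h$ *represents* $v\in V$ if $\mathrm{dist}(h,v)\le\min\{E,\gamma\|v\|\}$.
- A neuron of $H$ is *fake* if it represents no neuron of $V$.
- A neuron $v\in V$ is *missing* if $\|v\|>E$ and no neuron of $H$ represents it.

The fake and missing neurons are the *errors* of $H$. Representation persists when the level increases. It implies $\angle(h,v)\le2\gamma\le c/100$, so it is a partial matching between $H$ and $V$.

Outside $Z$, a true neuron and its representative have preactivations of the same sign, because $\|\bar z\|=\sqrt{r+1}$. So each true neuron that is not missing contributes at most $E$ to the jump, after its representative, if any, is subtracted. Hence, for $z,z'\notin Z$,
$$\Big\|J_H(z,z')-\sum_{v\text{ missing}}s_vv+\sum_{h\text{ fake}}s_hh\Big\|\le kE+\delta'\le\tau .\tag{2}$$
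Both sums run over the errors that separate $z$ and $z'$, oriented to be positive at $z'$.

> **Algorithm 2: Recovery on the sphere**
>
> Let $L=\lceil\log_2(k/c)\rceil$. Sample $\Gamma$. Set $H=\emptyset$, $m=k$ and $E=\delta'$. While $m\ge1$:
>
> 1. Set $\ell=\kappa c/m$.
> 2. *Prune.* Let $H'$ contain the $h\in H$ for which $\mathrm{test}(h,H\setminus\{h\})$ accepts. Set $H\leftarrow H'$ and $E\leftarrow E^+$.
> 3. *Grow.* Draw $N=\lceil CL/\ell\rceil$ probes of length $\ell$. Each proposes the neuron $h=J_{H'}(z,z')$ with sign $\mathrm{sgn}\langle h,\bar z'\rangle$. Process the proposals in turn. Add $h$ to $H$ if it is central, its angle with every member of $H$ is at least $c/4$, and $\mathrm{test}(h,H')$ accepts.
> 4. Set $E\leftarrow E^+$ and $m\leftarrow m/\Lambda$.
>
> Return $H$ and $\hat u=R_H(z)$ for a fresh $z\sim\mu$.
>
> **test$(h,K)$**, at the current $E$ and $\ell$: Reject if $\|h\|\le w$. Otherwise draw $M=\lceil CL\rceil$ straddling pairs for $h$. Accept if more than half satisfy $\|J_K(z,z')-s_hh\|\le2\tau$.

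Call a central neuron $h$ *obscured* if $\mu(Z\cap S(h,6\ell))>\alpha\ell$. The next lemma holds for all separated families simultaneously. In particular, it holds for families that the attacker has influenced.

**Lemma 3.** *A family of central neurons with pairwise angles at least $c/4$ contains at most $m/(3\Lambda)$ obscured neurons.*

*Proof.* Let $D=2\mu(Z)/(\alpha\ell)$, and suppose that the family contains $n=\lfloor D\rfloor+1$ obscured neurons. Inclusion–exclusion and Lemma 1(a) give
$$\mu(Z)\ \ge\ n\alpha\ell-n(n-1)\frac{C\ell^2}{c}\ \ge\ n\ell\Big(\alpha-\frac{2C\mu(Z)}{\alpha c}\Big)\ \ge\ \frac{n\alpha\ell}{2}\ >\ \mu(Z).$$
The third inequality holds for large $C_0$, since $\mu(Z)\le Cc/(C_0\Lambda)$. This contradiction shows that at most $D$ neurons are obscured. Finally, $D\le Cm/(\alpha\kappa C_0\Lambda)\le m/(3\Lambda)$. ∎

The test is reliable whenever the slab of the tested neuron is mostly honest.

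**Lemma 4.** *Let $K$ be a hypothesis with at most $2m$ errors at level $E$. Let $h$ be central, at angle at least $c/4$ from every member of $K$, with $\mu(Z\cap S(h,\ell))\le\alpha\ell$. With probability at least $1-e^{-M/8}$:*

*(i) if $\mathrm{test}(h,K)$ accepts, then $h$ represents a true neuron at level $E^+$;*

*(ii) if $\|h\|>w$ and $\mathrm{dist}(h,v)\le\tau$ for some $v\in V$, then it accepts.*

*Proof.* We may assume $\|h\|>w$. By (1),
$$3\tau\le\gamma\|h\|/2,\qquad 3\tau\sqrt{r+1}\le\ell\|h\|/20 .\tag{3}$$
Call a straddling pair good if both ends avoid $Z$ and no error at angle at least $c/4$ from $h$ separates it. By Lemma 1(b), a pair fails to be good with probability at most
$$C\alpha+Cm\ell/c=C(\alpha+\kappa)\le1/4 .$$
By Hoeffding's inequality, more than half of the pairs are good with the stated probability.

At most one error is at angle less than $c/4$ from $h$, and it must be a missing neuron. By (2), the jump on a good pair is within $\tau$ of $s_vv$ if such a neuron $v$ exists and separates the pair. Otherwise the jump is within $\tau$ of zero.

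For (i), some good pair has a jump within $2\tau$ of $s_hh$. Since $\|h\|>3\tau$, the first alternative holds, and $\|s_vv-s_hh\|\le3\tau$. Take the inner product with $\bar z'$. We have $\langle v,\bar z'\rangle>0$ and $\langle h,\bar z'\rangle\ge\ell\|h\|/2$, so (3) forces $s_v=s_h$. Also $\|v\|\ge\|h\|/2$. Therefore $\mathrm{dist}(h,v)\le3\tau\le\min\{E^+,\gamma\|v\|\}$.

For (ii), we have $\angle(h,v)\le c/100$ and $\|v\|>w-\tau\ge E$. No member of $K$ represents $v$, since it would be within angle $c/50$ of $h$. Thus $v$ is the nearby missing neuron. Orient it so that $\|h-v\|\le\tau$. By (3), it is negative at $z$ and positive at $z'$ for every straddling pair. Every good pair therefore has a jump within $2\tau$ of $s_hh$. ∎

We can now show that each round reduces the number of errors.

**Lemma 5.** *Suppose that a round starts with at most $m$ errors. Then it ends with at most $m/\Lambda$ errors at its final level. The failure probability is at most $ke^{-p\ell N/2}$, plus $e^{-M/8}$ for each call to the test.*

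*Proof.* Let $E_0,E_1,E_2$ be the three levels of the round, and let $H''$ be the final hypothesis. Put $D=m/(3\Lambda)$. Assume that every call satisfying the conditions of Lemma 4 also satisfies its conclusions.

*Pruning.* Each $H\setminus\{h\}$ has at most $m+1\le2m$ errors, so Lemma 4 applies to every unobscured $h\in H$. By part (i), all fake neurons of $H'$ at level $E_1$ are obscured.

Next, take $v\in V$ with $\|v\|>E_1$ that was not missing at level $E_0$. Its representative satisfies the conditions of part (ii), so it survives unless it is obscured. By Lemma 3, $H'$ has at most $m+2D\le2m$ errors at level $E_1$.

*Growing.* From here on, $\tau$ and $w$ belong to level $E_1$. Let $X$ be the set of obscured members of $H''$. Lemma 3 gives $|X|\le D$. By Lemma 4(i), every member of $H''\setminus X$ represents a true neuron at level $E_2$. So there are at most $D$ fake neurons.

At most $D$ true neurons are obscured. At most $D$ are at angle less than $c/2$ from a member of $X$, since each member is that close to at most one true neuron. Let $v$ be any other true neuron with $\|v\|>E_2$. We show that $H''$ represents $v$, which bounds the total number of errors by $3D=m/\Lambda$.

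We may assume that $v$ is missing from $H'$ at level $E_1$. The fake neurons of $H'$ belong to $X$, so every other error of $H'$ is at angle at least $c/2$ from $v$. These last conditions on $v$ depend only on $H'$, and not on the probes.

Call a probe successful for $v$ if $A_v$ holds, both ends avoid $Z$, and no other error of $H'$ separates it. On $A_v$, both ends lie in $S(v,6\ell)$. Since $v$ is unobscured, Lemma 1(c) gives success probability at least
$$p\ell-2\alpha\ell-Cm\ell^2/c=(p-2\alpha-C\kappa)\ell\ge p\ell/2 .$$
Except with probability $ke^{-p\ell N/2}$, every unobscured $v$ satisfying these conditions has a successful probe.

By (2), its jump is within $\tau\le\gamma\|v\|$ of $s_vv$. Since $\langle v,\bar z'\rangle\ge\ell\|v\|$, inequality (1) shows that the proposed sign is $s_v$. The proposal $h$ thus has $\mathrm{dist}(h,v)\le\tau$ and $\|h\|>2w-\tau\ge w$. By (1) again, $h$ is central and $S(h,\ell)\subseteq S(v,6\ell)$.

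If $h$ meets the angle condition, Lemma 4(ii) shows that it is added, and it represents $v$ at level $E_2$. Otherwise some $h'\in H''$ has $\angle(h',v)<c/4+c/100<c/2$. Then $h'\notin X$, so $h'$ represents a true neuron. That neuron is at angle less than $c$ from $v$, and hence is $v$. ∎

Iterating Lemma 5 gives the guarantee for Algorithm 2.

**Theorem 2.** *Let $g$ be $(c/(C_0\Lambda),\delta)$-close under $\mu$ to $f\in\mathcal N_r(k,c,B)$. Put $\Delta=(kr/c)^{C\log k/\log\Lambda}\delta$. Algorithm 2 makes $O((kr/c)\log^4(kr/c))$ queries. With probability at least $0.95$, we have $\|\hat u-u\|\le\Delta$, and $H$ can be matched injectively into $V$ so that:*

- *every matched pair has $\mathrm{dist}(h,v)\le\min\{\Delta,\ c\|v\|/200\}$;*
- *every unmatched $v\in V$ has $\|v\|\le\Delta$.*

*Proof.* There are at most $2\log k/\log\Lambda\le2L$ rounds. The numbers of probes decrease geometrically and sum to $O(kL/c)$. This also bounds $|H|$ in every execution. Hence there are $O(kL^2/c)$ tests and $O(kL^3/c)$ evaluations of $\Gamma$, which gives the query bound.

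The empty hypothesis has at most $k$ errors. With large enough constants in $M$ and $N$, Lemma 2 and all applications of Lemma 5 succeed together with probability at least $0.97$. At termination $m<1$, so no errors remain.

Each round multiplies $E$ by $(24k/\gamma)^2\le(kr/c)^C$, so the final level satisfies $2kE\le\Delta$. The last sample $z$ avoids $Z$ with probability at least $0.99$. In that case $\|R_H(z)-u\|\le kE+\delta'\le\Delta$. ∎

### 3.3 Step three: extrapolating to the input

It remains to check that both restrictions satisfy the assumptions of Theorem 2 and that their neurons are paired correctly.

*Proof of Theorem 1.* Put $\varepsilon=t=c/(C\Lambda)$ with $C$ large. For $i=0,1$, define
$$T_i(a,b)=\big(G^\top a,\ b+it\langle a,\xi\rangle\big).$$
The network $f_i(z)=f(Gz+it\xi)$ has neurons $T_iv$ and affine part $T_iu$.

*Corruption.* For fixed $z\in\mathbb S$, the law of $Gz+it\xi$ is within total variation distance $t$ of $N(0,I_d)$. Therefore $\mathbb E_G\,\mu\{|g_i-f_i|>\delta\}\le2\varepsilon$. With probability at least $0.98$, both measures are at most $200\varepsilon$. This is within the tolerance of Theorem 2 for the parameters $(k,c/2,2B)$.

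*Separation.* The singular values of an $r\times2$ standard Gaussian matrix lie in $\sqrt r\pm(\sqrt2+s)$ except with probability $2e^{-s^2/2}$ [19, Corollary 5.35]. Take a union bound over pairs of neurons, with a large enough $r=\Theta(\log k)$. With probability at least $0.99$, the map $G^\top$ preserves lengths within a factor $1\pm0.1$ on the span of any two weight vectors.

Since $\|T_1-T_0\|\le t$, both $T_i$ then preserve lengths within a factor $1\pm0.2$ on the span of any two neurons. For distinct $v,v'\in V$,
$$\sin\angle(T_iv,T_iv')=\min_\lambda\frac{\|T_i(v-\lambda v')\|}{\|T_iv\|}\ge\frac23\sin c\ge\frac c2 .$$
The new ratio of bias to weight is at most $(B+0.1)/0.9\le2B$. Thus $f_i\in\mathcal N_r(k,c/2,2B)$. With overall probability at least $0.87$, these events hold and both calls to Algorithm 2 succeed.

*Pairing.* We have $\angle(T_0v,T_1v)\le2t\le c/100$. So estimates in $H_0$ and $H_1$ of the same neuron make an angle of at most $c/50$. Estimates of different neurons make an angle of at least $c/2-c/50$. Algorithm 1 therefore pairs exactly the neurons found in both calls. The condition $\langle h_0,h_1\rangle>0$ ensures that one orientation of $v$ satisfies $\|h_i-T_iv\|\le\Delta$ for both $i$.

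*Error.* By definition, $\mathrm{ext}(T_0v,T_1v)=\langle v,\bar x^*\rangle$. Each paired neuron contributes error at most $\Delta(1+2\|x^*\|/t)$, and so does the affine part. An unpaired neuron has $\|T_iv\|\le\Delta$ for some $i$, so omitting it costs at most $2\Delta(1+\|x^*\|)$. The total is at most $2(k+1)\Delta(1+\|x^*\|)/t$, which has the claimed form.

The median of $O(\log(1/\zeta))$ runs fails with probability at most $\zeta$. The query bound is that of Theorem 2 with $r=O(\log k)$. Forming a query takes $O(dr)$ operations. Evaluating a residual from $\Gamma$, or checking the angle condition, takes $O(r|H|)$. This gives the running time. ∎

## 4 Networks with nearly parallel neurons

Without separation, exact correction is impossible (Section 5). Approximate correction is still possible for bias-free networks. Two neurons at angle $\theta$ fall in the same short arc of a random circle with probability proportional to $1/\theta$. Merging them costs error proportional to $\theta$, and the two factors cancel.

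**Theorem 3.** *Let $f(x)=\langle u,x\rangle+\sum_{j=1}^kw_j|\langle a_j,x\rangle|$, where the $a_j$ are arbitrary unit vectors, and put $W=\sum_j|w_j|$. Let $N\ge k$ be an integer, and let $g$ be $(1/(100N),\delta)$-close to $f$. For every $x^*$, there are $3(N+1)$ nonadaptive random queries from which we compute $f(x^*)$, with probability at least $0.8$, up to error*
$$O\big(kW/N+kN^2\delta\big)\,\|x^*\| .$$

*Proof.* By homogeneity, take $x^*=\xi$ of unit norm. Merge any parallel neurons. Draw independent $P,Q\sim N(0,I_d)$ and put
$$x(\phi)=P\cos\phi+Q\sin\phi,\qquad x_n=x(n\pi/N),\qquad y_n=x\big((n-\tfrac12)\pi/N+\pi/2\big).$$
With $J_n=\frac12(\nabla f(x_n)-\nabla f(x_{n-1}))$, our estimate is
$$\tfrac12\langle\nabla f(x_0)+\nabla f(x_N),\xi\rangle+\sum_{n=1}^N\mathrm{sgn}\langle J_n,y_n\rangle\,|\langle J_n,\xi\rangle| .\tag{4}$$

To evaluate it, put $\sigma=1/(100kN)$ and query $x_n$, $x_n+\sigma\xi$ and $x(n\pi/N+\sigma)$ for $0\le n\le N$. Each query is within total variation distance $\sigma$ of a standard Gaussian. Some neuron splits a given triple with probability at most $k\sigma$. So, with probability at least $0.9$, all answers are $\delta$-accurate and each triple lies in one linear piece. Linear interpolation then gives every inner product in (4) up to $\Delta=O(\delta/\sigma)$.

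The first term of (4) equals $\langle u,\xi\rangle$, since $x_N=-x_0$. Each neuron changes sign exactly once on the half circle. Orient it to change from negative to positive, and let $I_n$ be the set of neurons that change sign in arc $n$. Then $J_n=\sum_{j\in I_n}w_ja_j$.

Put $z_j=\langle a_j,P\rangle+\mathrm i\langle a_j,Q\rangle\in\mathbb C$. For a nonempty $I_n$, choose $o\in I_n$ with $|z_o|$ largest. After a common rotation, the numbers $z_j$ with $j\in I_n$ have arguments in $[-\pi/2N,\pi/2N]$ and real parts $\langle a_j,y_n\rangle$. Define
$$X_{jo}=z_j/z_o,\qquad\lambda_j=\langle a_j,y_n\rangle/\langle a_o,y_n\rangle>0,\qquad e_j=\|a_j-\lambda_ja_o\| .$$
Since $|X_{jo}|\le1$, we have $|\mathrm{Im}\,X_{jo}|\le\pi/N$. Taking real parts in $z_j=X_{jo}z_o$ gives $|\lambda_j-X_{jo}|\le2|\mathrm{Im}\,X_{jo}|$. Hence, in the Hermitian norm,
$$e_j\le\|a_j-X_{jo}a_o\|+2\pi/N .\tag{5}$$

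Let $M_n=\sum_{j\in I_n}w_j\lambda_j=\langle J_n,y_n\rangle/\langle a_o,y_n\rangle$. The $n$-th summand of (4) and its target $\sum_{j\in I_n}w_j|\langle a_j,\xi\rangle|$ are both within $\sum_{j\in I_n}|w_j|e_j$ of $M_n|\langle a_o,\xi\rangle|$. Noise can change the sign in (4) only if $|M_n|\le2\Delta/|z_o|$. The total error is therefore at most
$$2\sum_j|w_j|e_j+(N+1)\Delta+4\Delta\sum_j|z_j|^{-1}.\tag{6}$$

Now fix distinct indices $j,o$. The quantity $\|a_j-X_{jo}a_o\|\,\mathbf 1\{|\mathrm{Im}\,X_{jo}|\le\pi/N\}$ does not depend on orientations, so fix those too, at angle $\theta$. The ratio of two independent standard complex Gaussians has density $\pi^{-1}(1+|X|^2)^{-2}$. Thus $X_{jo}$ has density $\sin^2\theta/(\pi F(X)^2)$, where
$$F(X)=\sin^2\theta+|X-\cos\theta|^2=\|a_j-Xa_o\|^2 .$$
The expectation of the quantity is at most
$$\frac{2\pi}{N}\int_{\mathbb R}\frac{\sin^2\theta\,ds}{\pi(\sin^2\theta+s^2)^{3/2}}=\frac4N .$$
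Summing over the possible $o$ in (5) gives $\mathbb E\,e_j\le(4k+2\pi)/N$. Also $\mathbb E|z_j|^{-1}\le2$. So (6) has expectation $O(kW/N+kN^2\delta)$, and Markov's inequality completes the proof. ∎

## 5 Lower bounds

**Corruption rate.** Let $a,a'$ be unit vectors at angle $c$. The networks $|\langle a,x\rangle|+|\langle a',x\rangle|$ and $|\langle a+a',x\rangle|$ both belong to $\mathcal N_d(2,c,1)$. They agree outside a set of measure $c/\pi$, so a single function $g$ is $(c/\pi,0)$-close to both. At the unit vector parallel to $a-a'$, they differ by $2\sin(c/2)$. Hence the rate $\Omega(c)$ in Theorem 1 is optimal. Likewise, the error in Theorem 3 must be at least proportional to the corruption rate.

**Bias and depth.** The neuron $\mathrm{ReLU}(x_1-B)$ vanishes outside a set of measure at most $e^{-B^2/2}$, so the constant in Theorem 1 must depend on $B$. The network $\mathrm{ReLU}(x_1-|x_2|-\dots-|x_k|)$ has two hidden layers and no biases. It vanishes outside a set of measure $e^{-\Omega(k)}$. In both cases that much corruption can erase the function.

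**Number of queries.** The linear dependence on $k$ is necessary even when the corruption rate is arbitrarily small.

**Theorem 4.** *Let $0<\varepsilon<1$. Suppose that an adaptive randomized algorithm makes at most $q$ queries and returns $f(x^*)$ with probability at least $2/3$, for every $f\in\mathcal N_{k+1}(k,1,1)$, every $(\varepsilon,0)$-close $g$ and every $x^*$. Then $q=\Omega(k)$.*

*Proof.* Use coordinates $x_0,\dots,x_k$, and assume that $k$ is large. Put $\lambda=\varepsilon/k$, draw $Y\sim N(0,I_k)$, and let
$$f(x)=\sum_{j=1}^k|x_j+(\lambda/k)Y_jx_0|,\qquad x^*=e_0 .$$
Set $g(x)=0$ if $|x_j|\le\lambda|x_0|$ for some $j\ge1$. This has probability at most $k\lambda=\varepsilon$. Otherwise set
$$g(x)=\sum_{j=1}^k|x_j|+(\lambda/k)\,x_0\sum_{j=1}^k\mathrm{sgn}(x_j)Y_j .$$
With probability $1-o(1)$ we have $\|Y\|_\infty\le k$. Then $f$ belongs to the class and $g$ is $(\varepsilon,0)$-close to it. Fixing the algorithm's randomness, we obtain a procedure that finds $\|Y\|_1$ with probability at least $0.6$ from $q$ adaptive linear measurements of $Y$.

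We may assume that $q<k$ and that the measurements are orthonormal. Their values are then independent standard Gaussians. Given the transcript, $Y$ is its projection $\bar Y$ onto the measured subspace plus a standard Gaussian in the orthogonal complement. Let $Y'$ be a conditionally independent copy of $Y$. Then
$$\mathbb E|\langle Y,Y'\rangle|\le\mathbb E\|\bar Y\|^2+\sqrt k=q+\sqrt k .$$

By Jensen's inequality, the output is correct for both $Y$ and $Y'$ with probability at least $0.36$. On the affine space consistent with the transcript, a level set of the convex function $\|\cdot\|_1$ is null unless its level is the minimum. So, almost surely on this event, both $Y$ and $Y'$ are minimizers. Their midpoint cannot have smaller norm, which forces $Y_jY'_j\ge0$ for all $j$.

Each of $Y,Y'$ is a standard Gaussian vector. With probability $1-o(1)$, each has at least $3k/4$ coordinates of magnitude at least $1/4$. Thus $\langle Y,Y'\rangle\ge k/32$ with probability at least $0.36-o(1)$, and $q=\Omega(k)$. ∎

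## 6 Related work

The closest work is that of Goldwasser et al. [15], who define backdoor mitigation and give local mitigators for linear and polynomial labels. Theirs use the uniform distribution on a convex set, whereas ours use the Gaussian. Self-correction goes back to Blum, Luby and Rubinfeld [4]. Gemmell and Sudan [12] correct polynomials over finite fields from a constant fraction of errors, and Arora et al. [1] treat polynomials over the reals. Christiano et al. [7] study a white-box defense model in which the trigger is random.

Baum [2] located the hyperplanes of a threshold network by queries. Milli et al. [18] read off ReLU neurons from gradient differences along a random line, and we use their observation in (2) and (4). Later extraction algorithms handle deeper or degenerate networks [5, 6, 9]. All of these assume an honest oracle and recover the whole model, so their number of value queries grows with $d$. Agnostic query learners [10] allow adversarial labels. They bound average error, use a number of queries that grows with $d$, and take time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$ for excess error $\varepsilon$. Uniform accuracy is known to be intractable for deep networks [3] and for two-layer networks of infinite width [11].

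Three other ingredients have precedents. Lemma 3 is a form of Córdoba's pairwise overlap argument for the planar Kakeya problem [8]. Repeatedly shrinking the support of a residual is standard in sparse recovery [13]. Matching components across nearby projections was used by Kalai, Moitra and Valiant [16] for Gaussian mixtures. Our random restriction is a Johnson–Lindenstrauss embedding [17].

## References

[1] V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, Y. Yoshida. Low degree testing over the reals. SODA, 2023.

[2] E. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Trans. Neural Networks*, 1991.

[3] J. Berner, P. Grohs, F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. ICLR, 2023.

[4] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. STOC, 1990.

[5] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

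[6] S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

[7] P. Christiano, J. Hilton, V. Lecomte, M. Xu. Backdoor defense, learnability and obfuscation. 2024.

[8] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.

[9] A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.

[10] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

[11] K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. arXiv:2305.00322.

[12] P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. *Inform. Process. Lett.*, 1992.

[13] A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: optimizing time and measurements. STOC, 2010.

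[14] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[15] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: backdoor removal without detection. arXiv:2411.03279.

[16] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.

[17] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[18] S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. arXiv:1807.05185.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## Appendix A: Omitted proof for Section 3.1

*Proof of Lemma 1.* Normalize $v=(a,b)$ and $v'=(a',b')$ to unit length, and rotate so that $a=\|a\|e_1$. Centrality gives $\|a\|\ge1/(3B)$, and $|z_1|\le5B$ on $S(v,1)$.

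We use three standard facts about $\mu$. For $r\ge8$, the density of $(z_1,z_2)$ is
$$\frac{r-2}{2\pi r}\Big(1-\frac{z_1^2+z_2^2}{r}\Big)_+^{(r-4)/2}\le e^{-(z_1^2+z_2^2)/4}.$$
The density of $z_1$ converges to the Gaussian density uniformly on bounded intervals, so it is bounded below on $[-30B,30B]$ for large $r$. Finally, $\Pr[|z_1|\ge s]\le2e^{-s^2/2}$. We also take $r_0\ge50B^2$.

**(a)** The slab $S(v,\ell)$ confines $z_1$ to an interval of length at most $6B\ell$. This gives the first bound.

For the second, assume by symmetry that $\ell\le\ell'$. Write $v'=v\cos\theta+n\sin\theta$, with $n$ a unit vector orthogonal to $v$. On the intersection of the slabs,
$$|\langle n,\bar z\rangle|\le\lambda:=2\ell'/\sin\theta .$$
It suffices to bound the measure of the intersection by $C\ell\lambda$. If $\lambda\ge1/4$, this follows from the first bound.

Otherwise $\ell\le1/8$. Rotate the remaining coordinates so that $\langle n,\bar z\rangle=n_1z_1+n_2z_2+n_0$. The planar vector $(n_1,n_0)$ has norm $\sqrt{1-n_2^2}$ and is orthogonal to the unit vector $(\|a\|,b)$. On $S(v,\ell)$, the vector $(z_1,1)$ has norm at least $1$ and component at most $1/8$ along $(\|a\|,b)$. Hence
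$$|n_1z_1+n_0|\ge0.99\sqrt{1-n_2^2}.$$
If $n_2=0$, the intersection is empty. Otherwise, for fixed $z_1$, the allowed values of $z_2$ lie in an interval of length $2\lambda/|n_2|$. If $|n_2|\ge1/2$, this length is at most $4\lambda$. If $|n_2|<1/2$, then $|n_2z_2|\ge1/2$ on the interval, so
$$e^{-z_2^2/4}\le e^{-1/(16n_2^2)}\le C|n_2| .$$
In both cases the integral over $z_2$ is at most $C\lambda$. Integrating over $z_1$ gives $C\ell\lambda$.

**(b)** Draw $\lambda$ uniformly from $[\ell/2,\ell]$ and a uniform unit vector $\omega\perp e_1$. Put $t_\pm=(\pm\lambda-b)/\|a\|$ and
$$z=t_-e_1+\sqrt{r-t_-^2}\,\omega,\qquad z'=t_+e_1+\sqrt{r-t_+^2}\,\omega .$$
Each $t_\pm$ lies in $[-5B,5B]$ and has density at most $2/\ell$. Given its first coordinate, each end has the same conditional law as under $\mu$. This proves the density bound.

The map $s\mapsto\sqrt{r-s^2}$ is $1$-Lipschitz on $[-5B,5B]$, so $\|z-z'\|\le C\ell$. If $v'$ separates the pair, then $z\in S(v,\ell)\cap S(v',C\ell)$. By (a), this has probability at most $(C/\ell)\cdot C\ell^2/\theta$.

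**(c)** For a probe,
$$\langle v,\bar z'\rangle=\langle v,\bar z\rangle\cos\ell+b(1-\cos\ell)+\langle a,y\rangle\sin\ell .\tag{7}$$
Thus $A_v$ holds whenever $\langle v,\bar z\rangle\in[-\ell,0)$ and $\langle a,y\rangle\in[4,5]$. The first event has probability at least $\ell/C$. Given such a $z$, the projection of $a$ onto $z^\perp$ has norm between $\|a\|/\sqrt2$ and $1$. The second event then has conditional probability at least $1/C$, by the density lower bound in dimension $r-1$.

If $v'$ separates the probe, then (7) applied to $v'$ gives $|\langle v',\bar z\rangle|\le2\ell(1+|\langle a',y\rangle|)$. Given any $z$, we have $|\langle a',y\rangle|\ge j$ with probability at most $2e^{-j^2/4}$. Splitting according to $j=\lfloor|\langle a',y\rangle|\rfloor$ and using (a),
$$\Pr[A_v\text{ and }v'\text{ separates}]\le\sum_{j\ge0}2e^{-j^2/4}\,\mu\big(S(v,\ell)\cap S(v',2\ell(j+2))\big)\le\frac{C\ell^2}{\theta}. \qquad ∎$$

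## Appendix B: Reconstruction from corrupted queries

Running Algorithm 2 in the full dimension recovers all the parameters.

**Theorem 5.** *If $g$ is $(c/C,0)$-close to $f\in\mathcal N_d(k,c,B)$, then $f$ can be recovered exactly with probability at least $0.9$, in polynomial time, from $\tilde O(dk/c)$ queries to $g$.*

*Proof.* Add dummy coordinates until the dimension $r$ is even and above a sufficiently large constant. Draw $X\sim N(0,I_r)$ and put $\rho=\|X\|/\sqrt r$. For an independent $z\sim\mu$, the point $\rho z$ is standard Gaussian.

With probability at least $0.98$, we have $\rho\in[0.8,1.2]$, and $g(\rho z)$ is $(100c/C,0)$-close to $f(\rho z)$ under $\mu$. The calculation in Section 3.3, applied to the map $(a,b)\mapsto(\rho a,b)$, shows that $f(\rho\,\cdot)\in\mathcal N_r(k,c/2,2B)$. Apply Theorem 2 with $\Lambda=2$ and $\delta=0$, and undo the scaling. ∎
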